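# Sharp Context Thresholds for Recursive Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive model can carry out a very long computation in a short context, but may have to repeat work to do so. We determine how much, in the worst case, for workflows that call a black-box generator over $H$ rounds and keep $M$ bits live. With a context slightly larger than $M$, no work is repeated. With a context slightly smaller than $M/2$, the optimal cost is $2^{\Theta(H)}$ steps at every recursion depth. In between there is a third regime, where the optimal cost at depth $D$ is
$$2^{\Theta\left(\sqrt H+H/\log(2+D/H)\right)}.$$
Depth therefore starts to help only when it exceeds the horizon, and keeps helping until it reaches $2^{\Theta(\sqrt H)}$. This regime disappears if callers keep the questions they ask. The lower bounds are unconditional for a random generator, and they allow randomized scaffolds that encode their contexts arbitrarily.

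## 1 Introduction

A language model that runs out of context can hand a subtask to a fresh copy of itself. Yang, Srebro and Li (2026) formalize this mechanism as the *recursive model*. They prove that local space $O(S)$ suffices for every problem solvable in time $2^{O(S)}$, and that no recursive agentic system decides more.

These results settle what can be computed, but leave its cost open. Their simulation has a doubly exponential token bound, because a subtask is solved again whenever its answer is needed. They point out that memoization would reduce the overhead. Could a better scaffold remove it using only the stack? How much missing context can depth replace? Does the exact call rule matter?

We answer these questions for scaffolds that use the generator as a black box. The task is a *workflow* of $H$ rounds, in which each generator call reads a few outputs of recent rounds. Those rounds hold $M$ bits in total. Table 1 gives the optimal cost.

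| Local space $L$ | Single context | Any depth, questions kept | Any depth, basic call rule |
|---|---|---|---|
| $L\ge(1+\varepsilon)M$ | linear | linear | linear |
| $(\frac12+\varepsilon)M\le L\le(1-\varepsilon)M$ | $2^{\Theta(H)}$ | $2^{\Theta(H)}$ | $2^{\Theta(\sqrt H)}$ |
| $\varepsilon M\le L\le(\frac12-\varepsilon)M$ | $2^{\Theta(H)}$ | $2^{\Theta(H)}$ | $2^{\Theta(H)}$ |

*Table 1: Worst-case number of steps (Theorem 1). "Linear" means one step per node of the workflow.*

Pippenger (1980) showed that a pushdown need not prevent exponential slowdowns in the pebble game, where values are indivisible objects. Our contributions are the exact thresholds, the intermediate regime with its full depth trade-off, and the dependence on the call rule. All of them hold against arbitrary encodings.

The intermediate regime arises because a call carries information in two directions. Half of the live data can travel in the questions and be left in the stack, while the other half travels back in the answers. The stack then acts as a second, read-only context. Our lower bounds show that no scaffold does essentially better.

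## 2 Recursive Scaffolds and Workflows

Lengths are measured in bits, so $S$ tokens from a vocabulary $\Sigma$ count as $S\log|\Sigma|$ bits. Logarithms are in base two.

**Recursive Scaffold.** A run maintains a stack of strings, initially one empty string. The top string is the *active context*. At step $\tau=1,2,\dots$, the scaffold sees $\tau$ and the active context $z$, and does one of the following.

- **Generate.** It sends a query to the generator $f$, and replaces $z$ by a string determined by $\tau$, $z$ and the reply.
- **Call.** It replaces $z$ by a *saved string* $y$ and pushes a *question* $q$.
- **Return.** It pops $z$ and appends an *answer* $a$ to the string below, which becomes $y\Vert a$. A return from the root ends the run with output $a$.

A run has *local space* $L$ if every active context, and $y\Vert q$ at every call, has length at most $L$. Its *depth* is the largest stack height.

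This is the call rule of Yang, Srebro and Li, driven by a general controller as in their Section 4. In our lower bounds the controller may use randomness and unlimited computation, and it knows the task for free. This also covers their prompt-prefixing variant. Our upper bounds are deterministic, ignore $\tau$, and count generator queries and replies toward the local space. Every step of a recursive model costs at least one token, so lower bounds on steps are lower bounds on tokens.

**Variant: Question Preservation.** In the source paper's second variant, which its SAT experiments use, the saved string ends with the question. The only consequence we need is that
$$|q|+|a|\le L\quad\text{at every call.}$$
The basic rule guarantees only $|q|+|a|\le 2L$.

**Definition 1 (Workflow).** A workflow with horizon $H$, width $m$, look-back $r$, fan-in $\Delta\ge2$ and label length $w$ consists of *rounds* $V_1,\dots,V_H$ of $m$ nodes each. A node $v\in V_t$ has an ordered list of at most $\Delta$ parents in the *window*
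$$W_t=V_{t-r}\cup\dots\cup V_{t-1},$$
where $V_s=\emptyset$ for $s\le 0$. Its *label* is
$$x_v=f\big(v,(x_u)_{u\text{ a parent of }v}\big)\in\{0,1\}^w .$$
The *value* of the workflow is the parity of all bits of the labels in $V_H$. We write $n=rm$ and call $M=nw$ the *working memory*.

A query is *well formed* if it consists of a node and one $w$-bit string per parent. A *random generator* has independent uniform values on well-formed queries and a fixed value elsewhere.

## 3 Step Complexity of Recursive Scaffolds

**Definition 2 (Step Complexity).** A scaffold *solves* a workflow with resources $(L,D,T)$ if, with probability at least $2/3$ over a random generator and its own coins, it outputs the value within local space $L$, depth $D$ and $T$ steps. The least such $T$ is $T^*(L,D)$. Under question preservation it is $T^*_{\rm qp}(L,D)$.

### 3.1 Main Result

**Theorem 1 (Three Regimes).** *Fix $0<\varepsilon\le1/4$. There are constants $r,\Delta$ and, for every large $H$, a workflow with $m=\Theta(H)$ and $w=H$ such that the following hold for all $D\in\{1,2,\dots,\infty\}$.*

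*(a) If $L\ge(1+\varepsilon)M$, then $T^*(L,D)\le T^*_{\rm qp}(L,D)\le mH+1$.*

*(b) If $(\frac12+\varepsilon)M\le L\le(1-\varepsilon)M$, then*
$$\log T^*(L,D)=\Theta\!\left(\sqrt H+\frac{H}{\log(2+D/H)}\right).$$

*(c) If $\varepsilon M\le L\le(\frac12-\varepsilon)M$, then $\log T^*(L,D)=\Theta(H)$.*

*(d) If $\varepsilon M\le L\le(1-\varepsilon)M$, then $\log T^*_{\rm qp}(L,D)=\Theta(H)$.*

*The implied constants depend only on $\varepsilon$. The upper bounds hold for every workflow with these parameters and every generator.*

Appendix E derives this from Theorems 2–4 below.

**Remark 1: Fast runs are very deep.** In regime (b), depth $O(H)$ gives the same order of exponent as a single context. Depth $H^2$ gives exponent $\Theta(H/\log H)$. A run with $T=2^{O(\sqrt H)}$ steps needs depth $T^{\Omega(1)}$. At a fixed context length, recursion therefore cannot be rebalanced to logarithmic depth at polynomial cost.

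**Remark 2: The call rules differ in cost.** Yang, Srebro and Li show that deep recursion reaches exponential time under both rules. By (b) and (d), keeping the question can nevertheless raise the cost from $T$ to $T^{\Theta(\log T)}$ at the same context length.

### 3.2 The Stack as a Second Context

**Theorem 2 (Half the Working Memory Suffices).** *Fix $\varepsilon,r,\Delta$. For every workflow with $w\ge\log(mH)$ and every integer $b\ge r$, some scaffold computes the value for every generator with*
$$L\le\left(\tfrac12+\tfrac\varepsilon2\right)M+O(bw),\qquad D\le4H\Delta^b,\qquad T\le m\,2^{O(H/b+b)}.$$

The scaffold advances $b$ rounds at a time by depth-first evaluation. This needs little memory, but it reads the old window about $m\Delta^b$ times. The order of those reads is known in advance. So the scaffold computes one half of the window and passes it along a chain of calls, each of which keeps a few labels that will be needed later. At the end of the chain it discards that half and computes the other. The evaluation runs as the calls return.

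Each advance makes only a constant number of recursive requests for earlier labels. Balancing the two costs gives $b\approx\sqrt H$. Appendix A has the details.

## 4 Optimality Among All Scaffolds

The hard workflows are layered expanders.

**Definition 3 (Spreading Workflow).** Let $k=\delta m$ be a positive integer. A workflow is *$\delta$-spreading* if, for every $t>r$, any $k$ nodes of $V_t$ together have more than $(1-\delta)n$ distinct parents.

Such workflows exist whenever $\Delta>(r+1)\delta^{-1}\ln(e/\delta)$; see Appendix E.

**Standing Assumptions.** In this section and Appendices B–D, the workflow is $\delta$-spreading and
$$0<\varepsilon\le\tfrac14,\qquad \delta\le\varepsilon^2/384,\qquad m\ge32/\varepsilon,\qquad w\ge w_0\log m,$$
where $w_0=w_0(\varepsilon,r,\Delta)$ is a sufficiently large constant. A scaffold solves it with resources $(L,D,T)$, where
$$L\le(1-\varepsilon)M,\qquad T\le Q:=\lfloor2^{\varepsilon w/16}\rfloor .$$

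**Theorem 3 (Depth versus Steps).** *Let $p=\lceil3/\varepsilon\rceil$. For every integer $g\ge1$,*
$$\log T\ \ge\ \left\lfloor\frac{H-1}{pr(g+1)}\right\rfloor-\frac{D-1}{2^g-1}.$$

The proof, in Appendix C, shows that advancing $O(g)$ rounds forces a choice. The scaffold must either perform the earlier computation twice, or perform it at least $2^g-1$ frames deeper.

**Theorem 4 (Short Calls).** *If, in addition, every call in a successful run satisfies $|q|+|a|\le(1-\varepsilon)M$, then at any depth*
$$T\ \ge\ \left(\frac{\varepsilon^2}{192\,\delta}\right)^{\lfloor(H-1)/r\rfloor}\ \ge\ 2^{\lfloor(H-1)/r\rfloor}.$$

The proof is in Appendix D. The theorem identifies the combined length of a question and its answer as the resource behind both (c) and (d). For $r=1$ and fixed $\varepsilon$, the base can be made $\Omega(\Delta/\log\Delta)$. Plain recursion on parents takes $O(m\Delta^H)$ steps in local space $O(\Delta w)$. So even a context of size $0.49M$ improves the base of plain recursion by at most a factor $O(\log\Delta)$.

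## 5 Discussion

### 5.1 Memoization

Fix an integer $c\ge1$. Apply Theorem 4 with $\varepsilon=1/4$, $r=1$, $\delta=1/6144$, $m=\lceil\log S\rceil/\delta$, $w=64(c+1)S$ and $H=cS+1$. This workflow has queries of $O(S)$ bits, and with memoization it takes $O(S\log S)$ generator calls. Since $M=\Theta(S\log S)$, every scaffold with local space $O(S)$ needs at least $2^{cS}$ steps for large $S$. Thus no choice of controller removes the overhead of recomputation.

A bound of $2^{\omega(S)}$ for workflows with $2^{O(S)}$ nodes and $O(S)$-bit queries and labels would separate $\mathsf{LOGSPACE}$ from $\mathsf P$. Indeed, the graph and the table of $f$ have size $2^{O(S)}$, and the value is computable from them in polynomial time. If the two classes were equal, one context of $O(S)$ bits and $2^{O(S)}$ steps would suffice.

### 5.2 Scope

The lower bounds are relative to a random generator. They do not separate unrelativized classes or show that doubly exponential cost is necessary. They apply to append-only contexts, but the constants in the upper bounds use a controller's ability to erase text. We leave open the behavior at $L=(\frac12\pm o(1))M$ and $L=(1\pm o(1))M$.

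## 6 Related Work

**Recursion and Context Management.** Our model is that of Yang, Srebro and Li (2026), whose Remark 2 raises the issue of repeated subcalls. Yang et al. (2025) analyze summarization in a single context. Zhao et al. (2026) use pebbling to study agents with context and persistent memory, and obtain polynomial recomputation trade-offs on bit-reversal graphs. In our setting external storage is unlimited, and only the order of access is restricted.

**Pebbling in Classical Computation Theory.** Space-bounded machines with a free stack go back to Cook (1971). The closest earlier work is Pippenger (1980), who introduced pebbling with auxiliary pushdowns and proved exponential gaps in running time. Section 5.1 is a random-oracle counterpart of that phenomenon. To our knowledge, the threshold $M/2$, the intermediate regime and its depth trade-off have not appeared before, even for pebbling.

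Without a stack, Paul and Tarjan (1978) showed that losing a constant fraction of the pebbles can cost $2^{\Omega(\sqrt N)}$ moves on $N$ nodes. That bound is the analogue of our $2^{\Theta(H)}$ regime, where $N=\Theta(H^2)$. The method of splitting a computation layer by layer comes from their work and from Lengauer and Tarjan (1982). Charging a piece of a computation for the data entering it follows Hong and Kung (1981).

**Memory-Hard Functions.** Ren and Devadas (2016) use stacked expanders to obtain hardness under a bound on total memory. Converting pebbling arguments into random-oracle bounds is due to Dwork, Naor and Wee (2005), and was developed by Dziembowski, Kazana and Wichs (2011) and Alwen and Serbinenko (2015). Lemma 5 is their prediction argument. Allowing encodings is a real strengthening: in a related setting, storing XORs beats pebbling by a polynomial factor (Marszalik, 2026).

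## 7 Conclusion

On worst-case workflows, recursion lowers the context needed for subexponential cost by exactly a factor of two. The gain requires a very deep stack and a caller that forgets its question. Under those conditions, the optimal exponent falls from the horizon to its square root.

## A Proof of Theorem 2

### A.1 Recursive Construction

Let $B=\lceil2/\varepsilon\rceil$ and $\kappa=\lceil n/(2B)\rceil$. Split $U_t=V_{t-r+1}\cup\dots\cup V_t$ into $2B$ blocks of at most $\kappa$ nodes. The first $B$ blocks form its *left half*, and the others form its *right half*.

The *script* $\Pi(t,j)$ evaluates the nodes of block $j$ of $U_t$ one after another, depth first and without caching. When it meets a node in a round at most $t-b$, it *reads* that label instead of computing it. It has three properties.

1. Every read is from $U_{t-b}$. The script starts in rounds above $t-b$, because $b\ge r$, and an edge spans at most $r$ rounds.
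2. It makes at most $\kappa\Delta^b$ reads and at most $\kappa\Delta^b$ generator calls. The sequence of nodes read does not depend on $f$.
3. Its state consists of at most $\kappa$ finished labels, at most $b\Delta$ labels along the current path, and $O(b\log(mH))$ further bits.

Let $N=\Delta^b$. Cut the sequence of reads from the left half into $N$ consecutive *batches*, each of at most $\kappa$ reads and possibly empty. Every invocation below is a recursive call.

```
SOLVE(t, j):              returns the labels of block j of U_t
  if t <= b: run Π(t,j) and return its output
  Left <- SOLVE(t-b,1), ..., SOLVE(t-b,B)
  (Right, state) <- LAY(t, j, N, Left)       Left is not saved
  return the output held in state

LAY(t, j, i, Left):
  if i = 0:
    erase Left
    Right <- SOLVE(t-b,B+1), ..., SOLVE(t-b,2B)
    return (Right, initial state of Π(t,j))
  copy the labels of batch i from Left
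  (Right, state) <- LAY(t, j, i-1, Left)     the batch is saved, Left is not
  continue Π(t,j) until it ends or needs a read of batch i+1
  return (Right, state)
```

The root calls SOLVE$(H,j)$ for $j=1,\dots,2B$ and accumulates the parity of the labels in $V_H$.

**Correctness.** Use induction on $t$. If $t\le b$, the script makes no reads. Otherwise Left and Right are correct by induction. The frames LAY$(t,j,i,\cdot)$ resume in the order $i=1,\dots,N$. Frame $i$ holds Right and batch $i$, so it can serve every read before batch $i+1$. The script has therefore ended when frame $N$ returns.

### A.2 Resource Analysis

**Local Space.** A context, together with its outgoing question if any, holds at most one half, one batch, one script state and $O(bw)$ further bits. This totals
$$(B+2)\kappa w+O(bw)\le(\tfrac12+\tfrac\varepsilon2)M+O(bw).$$

**Recursion Depth.** Passing from $t$ to $t-b$ adds at most $N+2$ frames. The depth is at most $1+H(N+2)\le4H\Delta^b$.

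**Steps.** One invocation of SOLVE and its chain of LAY frames take $O(\kappa\Delta^b+B)$ steps and start at most $2B$ further invocations of SOLVE. The total is $O\big((2B)^{\lceil H/b\rceil}m\Delta^b\big)$. ∎

## B Preliminaries for Section 4

Fix the scaffold's coins so that it still succeeds with probability at least $2/3$. Since its behavior may depend on $\tau$, the result is a deterministic scaffold. Put
$$w'=(1-\varepsilon/4)w,\qquad \Lambda=(1-7\varepsilon/8)M.$$
The standing assumptions give
$$2\Delta Q^2\le2^{w-w'},\qquad 4Q^3M\le2^w,\qquad (1-\varepsilon)M+4w\le\Lambda,\qquad \varepsilon m/8\ge3k. \tag{1}$$

### B.1 Predicting Labels

A query *computes* $v$ if it consists of $v$ and the true labels of its parents. A sequence of queries *foresees* $u$ if one of them computes a child of $u$ and no earlier one computes $u$.

**Lemma 5 (Prediction).** *A fixed deterministic algorithm making at most $Q$ queries foresees at least $s$ nodes with probability at most $2^{-sw'}$.*

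*Proof.* Let $F$ be the number of well-formed queries. We encode each $f$ for which the event occurs. Choose $s$ foreseen nodes. For each chosen node $u$, record:

- the index of a query that computes a child of $u$ before any query computes $u$;
- the position of $u$ among the parents of that child;
- the index of the first query computing $u$, or $0$ if there is none.

There are at most $(Q\Delta(Q+1))^s\le(2\Delta Q^2)^s$ such records.

A decoder receives the record and a list of table entries, and runs the algorithm. It learns each chosen $u$ and its label $x_u$ from the first two items. It answers the first query computing $u$ with $x_u$, which it knows by then. It answers repeated queries consistently, and takes the replies to other well-formed queries from the list.

Afterwards it visits the nodes round by round and forms the query computing each node. If that entry is still unknown, it uses $x_u$ for a chosen node $u$ and the list otherwise. Finally it fills the rest of the table from the list in a fixed order.

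A suitable list of $F-s$ entries thus recovers $f$. The probability is at most $(2\Delta Q^2\,2^{-w})^s\le2^{-sw'}$. ∎

### B.2 Replaying Part of a Run

Let $h_\tau$ be the stack height at the start of step $\tau$. Consecutive heights differ by at most one. We join the steps by *wires* of four types, each carrying a string.

- A generate step sends its new context to the next step.
- A call sends $q$ to the next step.
- A non-root return sends $a$ to the next step.
- A call $\sigma$ sends $y$ to the step $\rho$ at which the caller resumes. This is a *saved wire*.

An empty question wire enters step 1 from outside the run. For a saved wire from $\sigma$ to $\rho$,
$$h_\sigma=h_\rho<h_\tau\quad\text{whenever }\sigma<\tau<\rho. \tag{2}$$

The *cost* of a wire is its length plus $2w$. The context of a step is the concatenation of its one or two incoming strings. By (1), the wires into any one step cost at most $\Lambda$ in total.

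For a set $P$ of steps, let $\operatorname{cost}(P)$ be the total cost of the wires entering $P$ from outside. Let $X(P)$ be the set of nodes foreseen by the queries of $P$, taken in time order.

**Lemma 6 (Replay).** *There is a successful run that computes every node of $V_H$ and satisfies $|X(P)|\le\operatorname{cost}(P)/w'$ for every nonempty set $P$ of steps.*

*Proof.* Consider a run within the resource bounds. Describe $P$ by listing its entering wires. For each wire, give its type, its string, its target $\tau$, the height $h_\tau$, and the last step of the maximal interval of $P$ containing $\tau$.

The first step of each maximal interval has an entering wire, so the list determines $P$. It also allows the steps of $P$ to be executed in order, with their heights tracked. Each incoming string is either listed or was produced earlier in the replay. An unlisted saved wire into $\rho$ comes from the latest earlier replayed step of height $h_\rho$, by (2). The replay makes exactly the queries of $P$.

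Now regard every possible nonempty list as a fixed algorithm, which halts if its data are inconsistent. It makes at most $Q$ queries. By Lemma 5, a list of cost $c$ foresees more than $c/w'$ nodes with probability at most $2^{-c}$. The sum of $2^{-c}$ over single entries is at most
$$4Q^3\sum_{i=0}^{L}2^i\,2^{-i-2w}\le4Q^3M\,2^{-2w}\le2^{-w}.$$
So the probability that any list violates its bound is at most $\sum_{j\ge1}2^{-jw}\le2^{1-w}$.

Next consider the generators for which the run halts without computing some node of $V_H$. Take the first such node, and flip the first bit of $f$ at the query that computes it. The node has no children, so this flips the workflow's value. It leaves the run unchanged and is an involution. Hence the probability of succeeding without computing all of $V_H$ is at most $1/2$.

Since $2/3>1/2+2^{1-w}$, the required run exists. ∎

We fix this run through the end of Appendix D.

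### B.3 Cheap Sets Have No Gaps

A set of steps is *active at $t$* if it computes at least $k$ distinct nodes of $V_t$. It has a *gap at $t$* if $t>r$, it is active at $t$, and it computes fewer than $\varepsilon m/8$ nodes in each of the rounds $t-r,\dots,t-1$. It is *cheap* if its cost is at most $(1-\varepsilon/2)M$. The whole run is cheap and active at $H$.

**Lemma 7 (Gaps).** *If $P$ has a gap at $t$, then more than $(1-\delta-\varepsilon/8)n$ nodes of $W_t$ have a child computed in $P$ and are not themselves computed in $P$. Consequently, a cheap set has no gap.*

*Proof.* By spreading, the nodes of $V_t$ computed in $P$ have more than $(1-\delta)n$ parents. Fewer than $\varepsilon n/8$ of these are computed in $P$. The others lie in $X(P)$, so $|X(P)|>(1-\varepsilon/4)n$. For a cheap set, however, Lemma 6 gives
$$|X(P)|\le\frac{1-\varepsilon/2}{1-\varepsilon/4}\,n\le(1-\varepsilon/4)n.\qquad∎$$

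## C Proof of Theorem 3

An interval of steps is *closed* if its first step has the smallest height in the interval. This height is its *base*. By (2), wires enter a closed interval only at its first step. It therefore costs at most $\Lambda$, is cheap, and has no gap. Nonempty prefixes of closed intervals are closed.

Say that a set *reaches $t$* if it is active at some round $t'\ge t$.

**Lemma 8 (Repeat or Go Deeper).** *Let $\ell=(g+1)r$ and $t_0\ge1$. If a closed interval $I$ with base $h$ reaches $t_0+p\ell$, then it contains either*

*(i) two disjoint closed intervals that reach $t_0$, or*

*(ii) a closed interval that reaches $t_0$ and has base at least $h+2^g-1$.*

*Proof.* Let $P_0$ be the shortest prefix of $I$ that reaches $t_0$. It computes at most $k$ nodes in each round from $t_0$ on. Since $I$ has no gap, it computes at least $3k$ nodes in some such round, so $P_0\ne I$. If a closed interval in $I\setminus P_0$ reaches $t_0$, then (i) holds. Assume that none does.

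**Step 1: Cut the remaining steps at record lows.** A step of $I\setminus P_0$ is a *record* if no earlier step of $I\setminus P_0$ has smaller height. Cut $I\setminus P_0$ immediately before each record, and call the resulting intervals *atoms*. Each atom is closed. By our assumption, it computes fewer than $k$ nodes in each round from $t_0$ on. A *stretch* is a nonempty union of consecutive atoms.

For $1\le i\le p$, put $t_i=t_0+i\ell$. Let $P_i$ be the shortest prefix of $I$ that consists of $P_0$ and whole atoms and reaches $t_i$. These prefixes are nested, and by minimality
$$P_i\text{ computes fewer than }2k\text{ nodes in each round from }t_i\text{ on}\qquad(0\le i\le p). \tag{3}$$

For $i\ge1$, the closed interval $P_i$ reaches $t_i$ and has no gap. It therefore computes at least $3k$ nodes in some round $s_i\ge t_i-r$. By (3), $s_i<t_i$. Applying (3) to $P_{i-1}$ shows that the stretch $K_i=P_i\setminus P_{i-1}$ is active at $s_i$, where
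$$t_{i-1}+gr\le s_i<t_i. \tag{4}$$

**Step 2: Find a range of rounds without gaps.** We claim that, for some $i$, no stretch inside $K_i$ has a gap at a round in $[t_{i-1}+r,\ t_i)$.

Suppose otherwise. For each $i$, choose a stretch $K_i'\subseteq K_i$ with a gap at a round $\theta_i$ in that range, and put
$$P=P_0\cup K_1'\cup\dots\cup K_p'.$$

Wires enter $P$ only at the first steps of these $p+1$ intervals. This is clear for $P_0$ and for wires between consecutive steps. It remains to consider a saved wire from $\sigma$ to $\rho\in K_i'$ with $\sigma<\tau<\rho$, where $\tau$ is the first step of $K'_i$. By (2), $h_\sigma<h_\tau$. Since $\tau$ is a record, $\sigma\notin I\setminus P_0$. Since $I$ is closed, $\sigma\in I$. Thus $\sigma\in P_0$, and the wire is internal to $P$. Lemma 6 now gives
$$|X(P)|\le\frac{(p+1)\Lambda}{w'}=(p+1)\,\frac{1-7\varepsilon/8}{1-\varepsilon/4}\,n. \tag{5}$$

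On the other hand, Lemma 7 gives more than $(1-\delta-\varepsilon/8)n$ nodes of $W_{\theta_i}$ that $K_i'$ uses as parents and does not compute. All earlier steps of $P$ lie in $P_{i-1}$, which computes fewer than $2kr=2\delta n$ nodes of $W_{\theta_i}$ by (3). The remaining nodes belong to $X(P)$. The windows $W_{\theta_i}$ are disjoint, so
$$|X(P)|>p(1-3\delta-\varepsilon/8)n\ge p(1-\varepsilon/4)n. \tag{6}$$

Since $(1-\varepsilon/4)^2\ge1-\varepsilon/2$, inequalities (5) and (6) imply $p(1-\varepsilon/2)<(p+1)(1-7\varepsilon/8)$. Hence $3p\varepsilon/8<1$, which contradicts $p\ge3/\varepsilon$. Fix an index $i$ as claimed.

**Step 3: Split repeatedly.** Let $K\subseteq K_i$ be a stretch active at a round $s$ with $t_{i-1}+jr\le s<t_i$. We show by induction on $j\ge0$ that $K$ contains $2^j$ disjoint stretches that reach $t_0$.

For $j=0$, take $K$ itself. For $j\ge1$, Step 2 shows that $K$ has no gap at $s$. So it computes at least $3k$ nodes in some round $s'\in[s-r,s-1]$. Its shortest initial stretch active at $s'$ computes fewer than $2k$ of them, because an atom computes fewer than $k$. The rest of $K$ is therefore also active at $s'$. Apply the induction hypothesis to both parts.

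By (4), we obtain disjoint stretches $J_1,\dots,J_{2^g}$, in time order, that all reach $t_0$.

**Step 4: Count the drops in height.** Let $\mu_j$ be the smallest height in $J_j$. The first step of $J_{j+1}$ is a record, so its height is at most $\mu_j$. By our assumption $J_{j+1}$ is not closed, so it contains a step lower than its first. Hence $\mu_{j+1}\le\mu_j-1$. Since $\mu_{2^g}\ge h$,
$$\mu_1\ge h+2^g-1>h.$$

Extend $J_1$ backward for as long as the height is at least $\mu_1$. The extension stays inside $I$, whose first step has height $h$. Heights change by at most one, so the extended interval starts at height exactly $\mu_1$. It is closed and reaches $t_0$, which gives (ii). ∎

**Completing the proof.** We may assume that $D$ is finite. We claim that a closed interval with base $h$ that reaches $1+jp\ell$ has at least
$$2^{\,j-(D-h)/(2^g-1)}$$
steps. For $j=0$ this quantity is at most one. For $j\ge1$, apply Lemma 8 with $t_0=1+(j-1)p\ell$ and use induction. In case (i), both intervals have base at least $h$, and each supplies half of the bound. In case (ii), the larger base adds at least one to the exponent.

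The whole run is closed, has base $1$ and reaches $H$. Taking $j=\lfloor(H-1)/(p\ell)\rfloor$ proves the theorem. ∎

## D Proof of Theorem 4

We adapt the usual bottom-up partition of a weighted tree. The point is that each part costs only $\Lambda$ on average.

**Lemma 9 (Partition).** *Suppose that every call has $|q|+|a|\le(1-\varepsilon)M$, and mark any set of generate steps. The run can be partitioned into sets $R_0,R_1,\dots,R_\nu$ such that:*

1. *$R_0$ has fewer than $k$ marks;*
2. *every other part has at least $k$ and fewer than $3k$ marks;*
3. *the wires between different parts cost at most $\nu\Lambda$ in total.*

*Proof.* Process the invocations, children before parents. After an invocation is processed, fewer than $k$ marks will remain unassigned among its steps and those of its descendants.

Let $\tau_1,\dots,\tau_e$ be the invocation's own steps. Form one *group* for each $\tau_i$. It consists of $\tau_i$ and, if $\tau_i$ is a call, all unassigned steps executed within that call. Each group has at most $k$ marks.

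If the groups have fewer than $k$ marks in total, do nothing. Otherwise *cut* the invocation as follows. Scan the groups in order, closing a part as soon as it has at least $k$ marks, and merge any leftover groups into the last part. Each new part has fewer than $3k$ marks, and all groups are now assigned. The steps still unassigned after the root is processed form $R_0$.

Suppose an invocation is cut into $j$ parts. Charge it for the wires into the first steps of parts $2,\dots,j$, which cost at most $(j-1)\Lambda$. Also charge it for its own question and answer wires, if any, which together cost at most $\Lambda$ by (1). The charges total at most $\nu\Lambda$.

Every wire between different parts has been charged. If an invocation is not cut, all its own steps lie in the same part as the call that started it. So a question wire crosses parts only if the child is cut. Next consider the wires into $\tau_{i+1}$. If $\tau_i$ and $\tau_{i+1}$ lie in different parts, all these wires are charged. Otherwise only an answer wire can cross, and then the child is cut. ∎

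**Completing the proof.** Put $\beta=\varepsilon^2/(192\delta)\ge2$. We show by induction on $t$ that a cheap set $P$ active at $t$ has at least $\beta^{\lfloor(t-1)/r\rfloor}$ steps. This is trivial for $t\le r$.

Let $t>r$. By Lemma 7, $P$ computes $N\ge\varepsilon m/8\ge3k$ nodes in some round $s\in[t-r,t-1]$. For each of these nodes, mark one step of $P$ that computes it, and apply Lemma 9. Then
$$\nu\ge\frac{N-k}{3k}\ge\frac{N}{6k}\ge\frac{\varepsilon}{48\delta}\ge\frac8\varepsilon .$$

Each set $P\cap R_i$ with $i\ge1$ is active at $s$. A wire entering it either enters $P$ or joins two different parts. Therefore
$$\sum_{i=1}^{\nu}\operatorname{cost}(P\cap R_i)\le M+\nu\Lambda\le\nu(1-3\varepsilon/4)M.$$

The fraction of these sets that are not cheap is at most $(1-3\varepsilon/4)/(1-\varepsilon/2)\le1-\varepsilon/4$. So at least $\varepsilon\nu/4\ge\beta$ of them are cheap. They are disjoint and active at $s\ge t-r$, which completes the induction. Applying the claim to the whole run proves the theorem. ∎

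## E Proof of Theorem 1

**Spreading Workflows.** For $t>r$, let each node of $V_t$ choose $\Delta$ parents independently and uniformly from $W_t$, discarding repetitions. Spreading fails at $t$ only if some $k$ nodes of $V_t$ avoid some $rk=\delta n$ nodes of $W_t$. This has probability at most
$$\binom mk\binom{rm}{rk}(1-\delta)^{\Delta k}\le\left((e/\delta)^{r+1}e^{-\delta\Delta}\right)^k,$$
which is less than one when $\Delta>(r+1)\delta^{-1}\ln(e/\delta)$. Fix a successful choice for each round. Give the nodes of the first $r$ rounds no parents.

**Parameters.** Take $r=\lceil2/\varepsilon\rceil$, $\delta=1/\lceil384/\varepsilon^2\rceil$ and $\Delta$ as above. Let $w=H$ and $m=CH$, where the constant $C$ is a large multiple of $1/\delta$. The standing assumptions on the workflow hold for large $H$.

**Upper Bounds.** For (a), evaluate the rounds in order, keeping the current round and its window. This uses $(1+1/r)M+O(w)\le(1+\varepsilon)M$ bits, $mH+1$ steps and no calls.

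Depth-first evaluation without caching also makes no calls. It takes at most $m\Delta^H+1$ steps and $O(Hw)$ bits, which is at most $\varepsilon M$ when $C$ is large. This gives the upper bounds in (c) and (d), and in (b) when $D<4H\Delta^r$.

For larger $D$, apply Theorem 2 with
$$b=\min\left\{\lceil\sqrt H\rceil,\ \left\lfloor\log_\Delta\frac{D}{4H}\right\rfloor\right\}\ge r.$$
The local space is at most $(\frac12+\varepsilon)M$, the depth is at most $D$, and
$$\log T=O(H/b+b+\log m)=O\!\left(\sqrt H+\frac H{\log(2+D/H)}\right).$$

**Lower Bounds.** If $T>Q$, then $\log T=\Omega(H)$ and all the bounds hold. Assume $T\le Q$.

In (c), every call has $|q|+|a|\le2L\le(1-\varepsilon)M$. In (d), every call has $|q|+|a|\le L\le(1-\varepsilon)M$. Theorem 4 gives $\log T=\Omega(H)$ in both cases.

For (b), the depth of a successful run is at most $D'=\min\{D,T\}$. Choose the least $g\ge1$ with
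$$\frac{2^g-1}{g+1}\ge\frac{2prD'}H .$$
Then $g=O(\log(2+D'/H))$, and Theorem 3 gives
$$\log T\ge\frac H{pr(g+1)}-1-\frac H{2pr(g+1)}=\frac H{2pr(g+1)}-1.$$
Lemma 6 implies $T\ge m\ge2$, so
$$\log T\cdot\log(2+D'/H)=\Omega(H).$$
Using $D'\le D$ gives $\log T=\Omega(H/\log(2+D/H))$. Using $D'\le T$ gives $\log T=\Omega(\sqrt H)$. Together these prove (b). ∎
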